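\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Act}{\operatorname{Activ\text{-}Cpl}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\step}[1]{\paragraph{\textit{#1}}}

\title{Mixtures of Neural Operators with Optimal Active Complexity,\\ Fast Routing, and Stable Realizations}
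\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A mixture of neural operators (MoNO) stores many experts and evaluates one per query. Kratsios, Furuya, Lara, Lassas, and de Hoop proved that MoNOs approximate uniformly continuous operators between Sobolev balls with $\mathcal O(N^4)$ active parameters, where $N$ modes resolve the input and the output. Their router inspects every expert, and their approximant has no continuity guarantee. We improve all of their complexity bounds and prove lower bounds. For Lipschitz operators between balls of the same Sobolev space, the results read as follows. It suffices to use $\mathcal O(\sqrt N)$ active parameters, $2^{\mathcal O(N)}$ experts, and $\mathcal O(N)$ routing comparisons. The first bound is optimal, and so are the other two for experts of polynomial pseudo-dimension. If the realization must be continuous, the optimal active size becomes $\Theta(N^2)$, and at that size the modulus of continuity of the target can be kept exactly, with $2^{\mathcal O(N\log N)}$ experts. Finally, blending $\mathcal O(N\log N)$ out of $2^{\mathcal O(N)}$ constant experts, through gates drawn independently of the target, keeps the Lipschitz constant up to any fixed factor larger than one. This rests on a new interpolation theorem: an average of logarithmically many randomly rotated coarse simplicial interpolants almost preserves the Euclidean Lipschitz constant of a Hilbert-valued map.
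\end{abstract}

\section{Introduction}

Neural operators (NOs) learn maps between function spaces \cite{chen,kovachki}. For general Lipschitz targets they have to be very large: the number of stored bits grows exponentially in a power of the inverse accuracy \cite{lanthaler}. Kratsios, Furuya, Lara, Lassas, and de Hoop \cite{mono} showed that the model evaluated on a single query can nevertheless be small. Their \emph{mixture of neural operators} (MoNO) covers the input set by small balls and attaches one expert to each center.

To describe their theorem, consider Lipschitz operators between balls of $H^s([0,1]^d)$, and put $N=\eps^{-d/s}$. For $s>d$, accuracy $\eps$ is achieved in \cite[Theorem 3.1]{mono} with $\mathcal O(N^4)$ parameters per expert and with $\Lambda$ experts, where $\log\Lambda\asymp N^{2+4d/s}$. The active expert is found by computing all $\Lambda$ distances to the centers.

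This leaves three questions. How small can the experts and their number be? Can the router avoid an exponential search? Can the mixture inherit the stability of the target, although it switches between experts? We answer these questions, up to logarithmic factors in the last one.

\paragraph{Related comparison classes.}
For unrouted models, parameter lower bounds appear in \cite{ls,liushen}. Super-expressive activations give algebraic parameter counts \cite{ssz}, but remain subject to the bit bound of \cite{lanthaler}. For routed models in a fixed finite dimension, Kratsios, S\'aez de Oc\'ariz Borde, Furuya, and Law \cite{momlp} trade expert size against expert count and route by descending a tree. We adopt that routing idea. In our setting the dimension grows with the accuracy, so the dependence on it must be tracked.

The closest stability result is due to Hong and Kratsios \cite{hong}. They use Kuhn's triangulation to preserve the modulus of continuity of a scalar function, measured in the $\ell^1$ distance. In the Euclidean distance on $\rr^n$, which is the relevant one here, such interpolation can lose a factor $\sqrt n$. The classical remedy is to mollify and refine the mesh; see \cite[Theorem 5.1]{osinenko} for a recent use. Murari, Furuya, and Sch\"onlieb \cite{murari} prove quantitative universality of $1$-Lipschitz networks between Euclidean spaces, and name the Hilbert-space setting as a further direction. These works do not address routing or active complexity.

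\paragraph{Contributions.}
We state them in the case above. The theorems cover all concave moduli and all positive input and output smoothness.
\begin{enumerate}[leftmargin=1.5em]
\item In the model of \cite{mono}, we lower the active size from $N^4$ to $N^{1/2}$ and $\log\Lambda$ from $N^{2+4d/s}$ to $N$. A suitable expert is found with $\mathcal O(N)$ distance evaluations.
\item In the same model, we construct a MoNO whose realization has exactly the modulus of continuity prescribed for the target. It has $\mathcal O(N^2)$ active parameters and $\log\Lambda=\mathcal O(N\log N)$, so it also improves each bound of \cite{mono}.
\item We show that $\log\Lambda=\mathcal O(N)$ is compatible with stability when $\mathcal O(N\log N)$ constant experts may be blended. This is the technical core of the paper.
\item We prove lower bounds on the active size, with and without continuity, on the number of experts, on the routing cost, and on the number of blended experts.
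\end{enumerate}

\paragraph{Perspective.}
Without a continuity requirement, the costs separate: the output smoothness alone determines the expert size, while the input smoothness and the modulus determine the router. Continuity couples them, because it forces the experts to resolve both the input and the output.

\paragraph{Organization.}
Section~\ref{s:setup} fixes the models, Section~\ref{s:main} states the results, and Section~\ref{s:disc} explains the ideas and the remaining gaps. All proofs are in Appendix~\ref{s:proofs}.

\section{Problem Setup and Architectures}\label{s:setup}

\subsection{Sobolev Approximation Sets}

Let $D_i=[0,1]^{d_i}$ and $s_i>0$ for $i=1,2$, and put $\alpha=s_1/d_1$ and $\beta=s_2/d_2$. Let $K\subset H^{s_1}(D_1)$ and $K'\subset H^{s_2}(D_2)$ be the centered closed balls of radii $R$ and $R'$. Unlabelled norms and inner products of functions are those of $L^2$. Both balls are convex and compact in $L^2$, and the Sobolev norms dominate the $L^2$ norms.

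Fix a continuous, concave, strictly increasing $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$. The target class is
\[
\cG=\bigl\{G^+:K\to K'\ :\ \|G^+(u)-G^+(v)\|\le\omega(\|u-v\|)\text{ for all }u,v\in K\bigr\}.
\]
A map $G$ is an \emph{$\eps$-approximation} of $G^+$ if $\sup_{u\in K}\|G(u)-G^+(u)\|\le\eps$. Unless stated otherwise, constants $c,C>0$ depend only on $d_i,s_i,R,R',\omega$, and $\eps$ is sufficiently small in terms of these data.

\begin{lemma}[Sobolev coordinates]\label{lem:coord}
There are $a,A>0$ with the following properties.
\begin{enumerate}[label=(\roman*)]
\item For each $r\ge1$, the set $K$ contains the centered $L^2$ ball of radius $ar^{-\alpha}$ of some $r$-dimensional subspace. The same holds for $K'$ with radius $ar^{-\beta}$.
\item For each $n\ge1$, there is an orthonormal basis $(\varphi_j)$ of $L^2(D_1)$ whose first $n$ members are ReLU multilayer perceptrons (MLPs) and such that, for $u\in K$,
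\[
\sum_{j\le n}j^{2\alpha}\ip u{\varphi_j}^2\le A^2,\qquad
\operatorname{dist}\bigl(u,\spn\{\varphi_j\}_{j\le n}\bigr)\le An^{-\alpha}.
\]
\item There is an orthonormal basis $(\psi_j)\subset H^{s_2}(D_2)$ of $L^2(D_2)$ with $\psi_1=\one$ such that $\operatorname{dist}(v,\spn\{\psi_j\}_{j\le m+1})\le Am^{-\beta}$ for $v\in K'$ and $m\ge1$.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix~\ref{p:prelim}.\end{proof}

\subsection{Neural Operator Models}

\begin{definition}[Neural operator, after \cite{mono}]\label{def:no}
Given orthonormal bases $(\varphi_j)$ and $(\psi_j)$, a neural operator of rank $N\ge0$ and depth $J\ge0$ is a map $u\mapsto G(u)$ of the form
\begin{gather*}
u_1=\sum_{i,j\le N}C_{ij}\ip u{\varphi_i}\psi_j+b^{\rm in},\qquad
u_{l+1}=\tanh(W_lu_l+b_l)\quad(1\le l\le J),\\
G(u)=\sum_{i,j\le N}C'_{ij}\ip{u_{J+1}}{\psi_i}\psi_j+b^{\rm out}.
\end{gather*}
Here $C_{ij},C'_{ij},W_l$ are matrices of compatible sizes, the $b_l$ are vectors, and $\tanh$ acts pointwise. The \emph{coordinate networks} $b^{\rm in},b^{\rm out}$ are MLPs on $D_2$. We write $P(G)$ for the number of trainable entries, so that $P(G)\ge N^2$.
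\end{definition}

The activation of the coordinate networks is left open in \cite{mono}. We take ReLU; the upper bounds also hold with $\tanh$ (Remark~\ref{rem:tanh}). All experts share the two bases, which may depend on $\eps$ but not on the target.

\subsection{Mixtures of Neural Operators}

\begin{definition}[MoNO]
A MoNO is a finite ordered rooted tree whose nodes carry \emph{centers}, which are ReLU MLPs on $D_1$, and whose $\Lambda$ leaves carry neural operators $G_\ell$. Its active complexity is $\Act=\max_\ell P(G_\ell)$. Its realization is $G(u)=G_{\ell(u)}(u)$, where the leaf $\ell(u)$ is chosen by one of two rules.
\begin{itemize}
\item \emph{Nearest leaf:} choose the leaf whose center is nearest to $u$.
\item \emph{Descent:} start at the root, and repeatedly move to the child whose center is nearest to $u$.
\end{itemize}
Ties go to the first candidate. The \emph{routing cost} is the number of distances evaluated. It equals $\Lambda$ for the first rule. For the second, it is the largest sum of valencies along a root-to-leaf path.
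\end{definition}

Nearest-leaf routing is the rule of \cite{mono}, and it is descent on a star. Our MoNOs are accurate under both rules. Under the first, internal nodes play no role, so the leaves can be rearranged into a tree of any valency $v\ge2$ and height $\lceil\log_v\Lambda\rceil$. As in the proof in \cite{mono}, the size of the center networks is not counted.

We also use the top-$k$ variant familiar from sparse mixtures of experts \cite{shazeer}.

\begin{definition}[Gated mixture]
A \emph{$k$-sparse system of gates} is a finite continuous partition of unity $(w_\ell)_{\ell\le\Lambda}$ on $K$ with at most $k$ nonzero terms at each point. Given experts $G_\ell$, the realization is $G(u)=\sum_\ell w_\ell(u)G_\ell(u)$.
\end{definition}

\section{Main Results}\label{s:main}

\paragraph{Theorem overview.}
The first theorem minimizes the three costs of a MoNO. The next two add stability, and the fourth gives lower bounds. Table~\ref{tab} compares them with \cite{mono}.

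\paragraph{Construction parameters.}
The effective input and output dimensions at accuracy $\eps$ are
\[
n_\eps=[\omega^{-1}(\eps)]^{-d_1/s_1},\qquad m_\eps=\eps^{-d_2/s_2}.
\]
The constructions use the bases of Lemma~\ref{lem:coord}, with
\[
\delta=\omega^{-1}(\eps/4),\qquad
n=\bigl\lceil(2A/\delta)^{1/\alpha}\bigr\rceil\asymp n_{\eps/4},\qquad
m=\bigl\lceil(4A/\eps)^{1/\beta}\bigr\rceil\asymp m_\eps.
\]
We identify $\spn\{\varphi_j\}_{j\le n}$ with $\rr^n$. Let $\Pi$ be the orthogonal projection onto it, and let $Q$ be the orthogonal projection onto $\spn\{\psi_j\}_{j\le m+1}$. Then
\begin{equation}\label{eq:tails}
\|u-\Pi u\|\le\delta/2\quad(u\in K),\qquad \|v-Qv\|\le\eps/4\quad(v\in K').
\end{equation}
In this notation, the construction in \cite{mono} has $\Act=\mathcal O((n\vee m)^4)$, $\log\Lambda\ge cn^2$, and routing cost $\Lambda$.

\begin{theorem}[Optimal approximation by MoNOs]\label{thm:opt}
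Every $G^+\in\cG$ is $\eps$-approximated, under both routing rules, by a MoNO with
\[
\Act\le C\sqrt m,\qquad \log\Lambda\le Cn,\qquad \text{descent cost}\le Cn.
\]
The tree has valency at most two and does not depend on $G^+$.
\end{theorem}
\begin{proof}See Appendix~\ref{p:opt}.\end{proof}

\begin{theorem}[MoNOs that keep the modulus of continuity]\label{thm:stable}
Every $G^+\in\cG$ is $\eps$-approximated by a MoNO with affine experts and
\[
\Act\le C(n\vee m)^2,\qquad \log\Lambda\le Cn\log n,\qquad \text{descent cost}\le Cn\log n.
\]
Both routing rules give the same realization $G$ on $K$, and
\[
\|G(u)-G(v)\|\le\omega(\|u-v\|)\qquad(u,v\in K).
\]
The tree has valency at most two and does not depend on $G^+$.
\end{theorem}
\begin{proof}See Appendix~\ref{p:stable}.\end{proof}

\begin{theorem}[Stable gated mixtures with $2^{\mathcal O(n)}$ experts]\label{thm:gated}
Let $0<\eta\le1$, and let $\eps$ also be small in terms of $\eta$. There is a random $k$-sparse system of gates, drawn independently of the target, with
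\[
k\le C_\eta n\log n,\qquad \log\Lambda\le C_\eta n.
\]
It is specified by at most $C_\eta n^2\log n$ real numbers, and the nonzero gates are computed from $\Pi u$ with as many arithmetic, rounding, and comparison operations.

For every $G^+\in\cG$, with probability at least $1-e^{-n}$, there are constant experts with values in the range of $Q$ whose realization is an $\eps$-approximation of $G^+$ with modulus of continuity $7\omega$. If $\omega(t)=Lt$, the realization is $(1+\eta)L$-Lipschitz.
\end{theorem}
\begin{proof}See Appendix~\ref{p:gated}.\end{proof}

The restrictions on the gates are essential to this statement, since unrestricted gates could compute the target themselves.

The \emph{pseudo-dimension} of a class of real functions is the VC dimension of their subgraphs. For a family of experts, we mean the pseudo-dimension of the functionals $u\mapsto\ip{G(u)}{\one}$. It is at most $1$ for constant experts, at most $N+1$ for affine experts of rank $N$, and at most $b$ for experts stored in $b$ bits. The experts built in \cite{mono} apply a $\tanh$ network to finitely many coefficients, so their pseudo-dimension is polynomial in their size \cite{km}.

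\begin{theorem}[Lower bounds]\label{thm:lower}
Fix $\eps$ and arbitrary bases. In each item, suppose that every $G^+\in\cG$ has an $\eps$-approximation of the stated kind. Trees and gates may depend on the target, and either routing rule may be used.
\begin{enumerate}[label=(\alph*)]
\item For MoNOs with $\Act\le P$, one has $P\ge c\sqrt{m_\eps}$.
\item For MoNOs with $\Act\le P$ whose realization is continuous on $K$, one has $P\ge c(n_{3\eps}\vee m_\eps)^2$.
\item For MoNOs with at most $\Lambda$ leaves and experts from a fixed family of pseudo-dimension at most $V\ge1$, one has $\log(\Lambda V)\ge cn_{3\eps}$. If the routing cost is at most $D$ instead, then $D+\log V\ge cn_{3\eps}$.
\item For $k$-sparse gated mixtures of constant experts, one has $k\ge c(n_{3\eps}\wedge m_\eps)$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{p:lower}.\end{proof}

\begin{corollary}[H\"older and Lipschitz targets]
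Let $\omega(t)=Lt^\tau$ with $0<\tau\le1$. The least active complexity with which MoNOs $\eps$-approximate all of $\cG$ is of order $\eps^{-d_2/(2s_2)}$. For continuous realizations it is of order
\[
\eps^{-2d_1/(\tau s_1)}\vee\eps^{-2d_2/s_2}.
\]
For experts of pseudo-dimension polynomial in $1/\eps$, the least $\log\Lambda$ and the least routing cost are both of order $\eps^{-d_1/(\tau s_1)}$.
\end{corollary}
\begin{proof}
Here $n_{\eps/4}\asymp n_{3\eps}\asymp\eps^{-d_1/(\tau s_1)}$. Combine Theorems~\ref{thm:opt}, \ref{thm:stable}, and~\ref{thm:lower}, noting that the experts built for Theorem~\ref{thm:opt} are constant.
\end{proof}

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{@{}lllll@{}}
\toprule
 & Active parameters & $\log\Lambda$ & Routing & Lipschitz constant\\
\midrule
\cite[Theorem 3.1]{mono} & $N^4$ & $N^{2+4/\alpha}$ & $\Lambda$ distances & no guarantee\\
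Theorem~\ref{thm:opt} & $N^{1/2}$ & $N$ & $N$ distances & no guarantee\\
Theorem~\ref{thm:stable} & $N^2$ & $N\log N$ & $N\log N$ distances & $L$\\
Theorem~\ref{thm:gated} & $N^2\log N$ & $N$ & $N^2\log N$ operations & $(1+\eta)L$\\
\bottomrule
\end{tabular}
\caption{Orders of the upper bounds for $L$-Lipschitz targets when $\alpha=\beta$ and $N=\eps^{-1/\alpha}$. The last row counts $m+1$ stored coefficients for each of the $k$ active experts.}\label{tab}
\end{table}

We now state the interpolation result behind Theorem~\ref{thm:gated}. We use the reflected form of Kuhn's triangulation of $\rr^n$, called $J_1$ in \cite{todd}. Its simplices are the images of
\[
\Sigma=\{y:1\ge y_1\ge\dots\ge y_n\ge0\}
\]
under signed permutations of the coordinates and translations by $2\Z^n$. The vertices of each simplex form a path $z^0,\dots,z^n$ in $\Z^n$ whose steps $e^l=z^l-z^{l-1}$ are, up to sign and order, the coordinate vectors. For a map $h$ on $\Z^n$, let $\mathcal I[h]$ be its continuous extension that is affine on each simplex. On the simplex above, the linear part of $\mathcal I[h]$ is
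\begin{equation}\label{eq:deriv}
v\longmapsto\sum_{l=1}^n\ip{e^l}v\bigl(h(z^l)-h(z^{l-1})\bigr).
\end{equation}
Below, $\gamma$ is a standard Gaussian vector in $\rr^n$, and $\one_n=(1,\dots,1)$.

\begin{proposition}[Averaged simplicial interpolation]\label{prop:avg}
There is an absolute constant $C$ with the following property. Let $\rho\ge1$, and let $T\ge10$, $n\ge CT^3$, and $M\ge CT^3\log(n\rho)$ be integers. Let $f$ be a $1$-Lipschitz map from $\rr^n$ to a Hilbert space $\mathcal H$, and put $g(x)=\E f(x+T\gamma)$. Draw $U_1,\dots,U_M$ uniformly from $O(n)$ and $b_1,\dots,b_M$ uniformly from $[0,2)^n$, all independently, and set
\[
h_i(z)=g\bigl(U_i(z-b_i+T\one_n)\bigr),\qquad
F(x)=\frac1M\sum_{i=1}^M\mathcal I[h_i](U_i^\top x+b_i).
\]
Then $\|F-f\|\le3T\sqrt n$ everywhere. With probability at least $1-e^{-n}$, the map $F$ is $(1+C/T)$-Lipschitz on $\{|x|\le\rho\}$.
\end{proposition}
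\begin{proof}See Appendix~\ref{p:avg}.\end{proof}

\section{Proof Strategy and Discussion}\label{s:disc}

The cells in \cite{mono} have radius at most of order $\delta^2$, although radius $\delta$ already allows a constant expert. For Theorem~\ref{thm:opt}, we round $\Pi u$ to a grid of mesh $\delta/\sqrt n$. Bisection in each coordinate would need order $n\log n$ comparisons. The Sobolev constraint makes most rounded coordinates small, so the doubling search of Bentley and Yao \cite{by} needs only $\mathcal O(n)$. Each expert stores one output function, for which we use Siegel's networks \cite{siegel}.

For Theorem~\ref{thm:stable}, we mollify the target and interpolate on a much finer mesh. The simplices of the reflected triangulation are the Voronoi cells of their barycenters. This is why nearest-leaf routing switches experts exactly where they agree.

\paragraph{What the interpolation proposition contributes.}
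Refining the mesh by a power of $n$ multiplies the number of stored values by $n^{cn}$. To keep $2^{\mathcal O(n)}$ values, the simplices must have diameter comparable to the input resolution $\delta$. Plain interpolation is unstable at this scale. For example, the parity of $\sum_jz_j$ is $1$-Lipschitz on $\Z^n$, but by \eqref{eq:deriv} its interpolant has slope $\sqrt n$.

After a random rotation, the vertices of a simplex behave like a random walk. Gaussian smoothing makes the increments of $g$ along this walk almost linear in mean square. One derivative is then too large with probability $e^{-cn}$, and an average of $M$ derivatives with probability $e^{-cMn}$. When $\rho$ is polynomial in $n$, only $e^{\mathcal O(n\log n)}$ configurations need to be controlled, so $M\asymp\log n$ suffices.

\paragraph{Scope of the comparison.}
We do not know whether the factor $\log n$ is needed in the expert count of Theorem~\ref{thm:stable} or in the sparsity of Theorem~\ref{thm:gated}. For H\"older moduli, Theorem~\ref{thm:lower}(d) matches that sparsity up to the logarithm only when $n\le Cm$. For general moduli, our upper and lower bounds refer to the accuracies $\eps/4$ and $3\eps$, and need not have the same order. Theorem~\ref{thm:lower}(a) is proved for ReLU coordinate networks.

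\paragraph{Auxiliary remarks.}
The exponent $1/2$ in Theorem~\ref{thm:opt} counts real parameters, as \cite{mono} does, and relies on weights of high precision. If this is undesirable, each expert can store $m+1$ basis coefficients, with the same tree. All our results concern representation, and none concerns training.

\appendix
\section{Detailed Proofs}\label{s:proofs}

Write $\pi_K$ for the nearest-point projection of $L^2(D_1)$ onto $K$, which is $1$-Lipschitz. By concavity, $\omega$ is subadditive and $\omega(t)/t$ is nonincreasing.

\subsection{Proof of Lemma~\ref{lem:coord} and two implementation facts}\label{p:prelim}

For an equivalent Hilbert norm on $H^s([0,1]^d)$, the embedding into $L^2$ has singular values of order $j^{-s/d}$; see \cite{bs} and \cite[Section 3.3.4]{et}. Hence there are an orthonormal basis $(\phi_j)$ of $L^2(D_1)$ and constants $a,A$ with
\[
\Bigl\{u:\sum_jj^{2\alpha}\ip u{\phi_j}^2\le a^2\Bigr\}\subset K\subset\Bigl\{u:\sum_jj^{2\alpha}\ip u{\phi_j}^2\le A^2/4\Bigr\}.
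\]
The same holds for $K'$, with exponent $\beta$ and a basis $(\phi'_j)$. This gives (i).

ReLU MLPs form a dense linear subspace of $L^2(D_1)$. Approximating $\phi_1,\dots,\phi_n$ and applying Gram--Schmidt therefore gives orthonormal ReLU MLPs arbitrarily close to them. Since $K$ is bounded, (ii) holds once they are close enough; complete them to a basis. For (iii), apply Gram--Schmidt to $\one,\phi'_1,\phi'_2,\dots$, omitting dependent vectors. \qed

\begin{lemma}[Implementation]\label{lem:impl}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item A finite binary decision tree of height $h$ that tests affine inequalities in $\Pi u$ can be implemented by descent at cost at most $2h+1$. The leaf centers may be any prescribed points of $\rr^n$.
\item Every affine map of $\Pi u$ with values in the range of $Q$ is a neural operator with at most $C(n\vee m)^2$ parameters.
\end{enumerate}
\end{lemma}
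\begin{proof}
(i) Write a test as $\ip uv\ge t$ with a unit vector $v\in\rr^n$. Give the first child the center $(t+1)v$ and the second the center $(t-1)v$. The squared distances differ by $4(t-\ip uv)$, so descent performs the test. Below each terminal node, attach a single child with the prescribed center. All centers lie in $\rr^n$, so they are ReLU MLPs.

(ii) Take $J=0$, $N=(n\vee m)+1$, one channel, $b^{\rm in}=\one=\psi_1$, and $b^{\rm out}=0$. Choose the $C_{ij}$ so that $u_1=\psi_1+\sum_{j\le n}\ip u{\varphi_j}\psi_{j+1}$. The $C'_{ij}$ then apply an arbitrary linear map to $(1,\Pi u)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:opt}}\label{p:opt}

\step{Step 1: The router}
Put $\sigma=\delta/\sqrt n$. For $u\in K$, define $z=z(u)\in\Z^n$ by $z_j=\lfloor\ip u{\varphi_j}/\sigma+1/2\rfloor$. By \eqref{eq:tails},
\begin{equation}\label{eq:cover}
\|u-\sigma z\|\le\delta/2+\sigma\sqrt n/2=\delta.
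\end{equation}
Write $|\ip u{\varphi_j}|=Aj^{-\alpha}y_j$, so that $\sum_{j\le n}y_j^2\le1$. Since $A/\delta\le n^\alpha$, we have $1+|z_j|\le(n/j)^\alpha(2+\sqrt n\,y_j)$. Jensen's inequality and $n^n/n!\le e^n$ give
\[
\sum_{j\le n}\log(1+|z_j|)\le\alpha n+n\log3.
\]

The integer $z_j$ can be found with $2\log_2(1+|z_j|)+C$ threshold tests on $\ip u{\varphi_j}$: test the sign, double the threshold until it is passed, and bisect. Doing this for $j=1,\dots,n$ determines $z(u)$ with at most $Cn$ tests. Keep only the branches reached from $K$, and apply Lemma~\ref{lem:impl}(i) with leaf centers $\sigma z$. The resulting tree has at most $2^{Cn}$ leaves and descent cost at most $Cn$. By \eqref{eq:cover}, either rule selects a center within distance $\delta$ of $u$.

\step{Step 2: The experts}
By \cite[Theorem 1]{siegel}, for all $s>0$, each $v\in H^s([0,1]^d)$ lies within $L^2$ distance $C\|v\|_{H^s}\Delta^{-2s/d}$ of a ReLU MLP of width $25d+31$ and depth $\Delta$. Thus, for each leaf center $x$, there is a ReLU MLP $b_x$ with at most $C\sqrt m$ parameters such that $\|b_x-G^+(\pi_Kx)\|\le\eps/2$.

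Use the expert with $N=J=0$, $b^{\rm in}=0$, and $b^{\rm out}=b_x$. If $u\in K$ is routed to $x$, then $\|u-\pi_Kx\|\le\|u-x\|\le\delta$. The error is therefore at most $\omega(\delta)+\eps/2\le\eps$. \qed

\begin{remark}\label{rem:tanh}
On a bounded set, a ReLU MLP is a uniform limit of $\tanh$ MLPs with three times its width and twice its depth \cite{zlz}. Theorem~\ref{thm:opt} therefore also holds with $\tanh$ coordinate networks, and the outputs then lie in $H^{s_2}(D_2)$. The other two constructions use only constant coordinate networks, and their outputs lie in $H^{s_2}(D_2)$ by Lemma~\ref{lem:coord}(iii).
\end{remark}

\subsection{Proof of Theorem~\ref{thm:stable}}\label{p:stable}

\step{Step 1: Smoothing}
The map $\bar G=Q\circ G^+\circ\pi_K$ has modulus $\omega$ and norm at most $R'$. Put $s=\delta/(2\sqrt n)$ and $g(x)=\E\bar G(x+s\gamma)$ for $x\in\rr^n$. Then $g$ has modulus $\omega$. For $u\in K$, Jensen's inequality and \eqref{eq:tails} give
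\begin{equation}\label{eq:smooth}
\|g(\Pi u)-G^+(u)\|\le\E\,\omega(\delta/2+s|\gamma|)+\eps/4\le\eps/2.
\end{equation}
For unit vectors $v,v'$, differentiating the Gaussian density gives
\[
D^2g(x)[v,v']=s^{-2}\,\E\bigl[\bar G(x+s\gamma)\bigl(\ip\gamma v\ip\gamma{v'}-\ip v{v'}\bigr)\bigr].
\]
Hence $Dg$ is $B$-Lipschitz in operator norm, with $B=2R'/s^2$.

\step{Step 2: Interpolation}
For a mesh $\sigma>0$, let $F(x)=\mathcal I[g(\sigma\,\cdot)](x/\sigma)$. Consider a scaled simplex, which has diameter $\sigma\sqrt n$, and a point $x$ in it. By \eqref{eq:deriv}, $DF\,e^l$ is the average of $Dg\,e^l$ along an edge. It therefore differs from $Dg(x)e^l$ by at most $B\sigma\sqrt n$. The $e^l$ are orthonormal, so $\|DF-Dg(x)\|\le B\sigma n$.

It follows that $F-g$ is $B\sigma n$-Lipschitz on $\rr^n$. It vanishes at the vertices, so $\|F-g\|\le B\sigma^2n^{3/2}$. Put $\eta=\eps/(4R')$, and take the largest $\sigma\le1$ with
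\[
B\sigma n\le\eta\,\frac{\omega(2R)}{2R},\qquad B\sigma^2n^{3/2}\le\frac\eps4.
\]
Since $\eps/4=\omega(\delta)\ge\omega(1)\delta$ and $\delta\ge2An^{-\alpha}$, we have $\log(1/\sigma)\le C\log n$.

The diameter of $K$ is at most $2R$, and $B\sigma nt\le\eta\,\omega(t)$ for $t\le2R$. So $F\circ\Pi$ has modulus $(1+\eta)\omega$ on $K$, and
\[
G=(1+\eta)^{-1}F\circ\Pi
\]
has modulus $\omega$ on $K$. By \eqref{eq:smooth}, its error is at most $\eps/2+\eps/4+\eta R'=\eps$.

\step{Step 3: Descent}
Let $\rho=\lfloor R/\sigma\rfloor+1$. For $u\in K$, the point $y=\Pi u/\sigma$ lies in the interior of $[-\rho,\rho]^n$. Bisection finds a unit lattice cube containing $y$ with $n\lceil\log_2(2\rho)\rceil$ tests. Let $z^0$ be the vertex of that cube in $2\Z^n$. The numbers $|y_j-z_j^0|$ are affine functions on the cube. Merge sort orders them with at most $n\lceil\log_2n\rceil$ tests, and their order identifies a simplex containing $y$.

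Apply Lemma~\ref{lem:impl}, with one leaf for each simplex in $[-\rho,\rho]^n$. Its center is $\sigma$ times the barycenter, and its expert is the corresponding affine piece of $G$. Descent realizes $G$ on $K$, and the three bounds follow.

\step{Step 4: Nearest-leaf routing}
Every facet of a simplex lies in a hyperplane $y_j=t$ or $y_j\pm y_{j'}=2t$ with $t\in\Z$. The reflection in such a hyperplane is a signed permutation followed by a translation in $2\Z^n$. It therefore maps barycenters to barycenters.

If a simplex does not contain $y$, one of its facet hyperplanes strictly separates its barycenter from $y$. The reflected barycenter is then strictly closer to $y$. Hence every barycenter nearest to $y$ belongs to a simplex containing $y$, and such a simplex lies in $[-\rho,\rho]^n$. Since the centers lie in $\rr^n$, the leaves nearest to $u$ are those nearest to $\Pi u$. Every nearest leaf thus returns $G(u)$. \qed

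\subsection{Proof of Proposition~\ref{prop:avg}}\label{p:avg}

In this subsection all constants are absolute. We use two standard inequalities \cite{ledoux}. By the Gaussian Poincar\'e inequality, an $L$-Lipschitz real function of $\gamma$ has variance at most $L^2$. By L\'evy's inequality, an $L$-Lipschitz real function of a uniform point on the unit sphere of $\rr^q$ deviates from its mean by more than $t$ with probability at most $2e^{-cqt^2/L^2}$.

The first lemma treats one edge of a rotated simplex. Its second-moment computation for a mixture of Gaussian shifts is a device from minimax testing \cite{ingster}.

\begin{lemma}[One edge]\label{lem:edge}
Let $1\le\nu\le3$ and $\theta=\theta_0+\sqrt{1-|\theta_0|^2}\,\xi$, where $|\theta_0|^2\le\nu/n$ and $\xi$ is uniform on the unit sphere of a subspace $E\perp\theta_0$ with $\dim E\ge n/\nu$. Fix $p\in\rr^n$, a unit vector $v\in\rr^n$, and $w\in\mathcal H$ with $\|w\|\le1$. Then the variables
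\[
X=\sqrt n\,\ip\theta v,\qquad X'=\sqrt n\,\ip w{g(p+\theta)-g(p)}
\]
satisfy
\[
\|X\|_2\le\sqrt\nu,\qquad \|X'\|_2\le\sqrt\nu+C/T,\qquad \E e^{c_0(X^2+X'^2)}\le2,
\]
where $c_0>0$ is absolute and $\|\cdot\|_q$ is the $L^q$ norm of a random variable.
\end{lemma}
\begin{proof}
With $P_E$ the orthogonal projection onto $E$,
\begin{equation}\label{eq:cov}
\E\,\theta\theta^\top=\theta_0\theta_0^\top+\frac{1-|\theta_0|^2}{\dim E}P_E\preceq\frac\nu nI.
\end{equation}
This bounds $\|X\|_2$. Since $X$ is a $\sqrt n$-Lipschitz function of $\xi$, L\'evy's inequality also gives $\|X\|_4\le C$. Let $\theta'$ be an independent copy of $\theta$. Conditioning on the unit vector $\theta'$ yields $\|\ip\theta{\theta'}\|_4\le C/\sqrt n$.

Put $\phi=\ip wg$ and $\mathcal R(\theta)=\phi(p+\theta)-\phi(p)-\ip{\nabla\phi(p)}\theta$. Shifting the Gaussian density shows that $\mathcal R(\theta)=\E_\gamma[\Phi(\gamma)H_\theta(\gamma)]$, where
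\[
\Phi(\gamma)=\ip w{f(p+T\gamma)},\qquad
H_\theta(\gamma)=e^{\ip\gamma\theta/T-1/(2T^2)}-1-\ip\gamma\theta/T.
\]
With $t=\ip\theta{\theta'}/T^2$, Gaussian integration gives
\[
\E_\gamma H_\theta=0,\qquad \E_\gamma[H_\theta H_{\theta'}]=e^t-1-t\in[0,t^2].
\]
Also $\operatorname{Var}\Phi\le T^2$. Two applications of Cauchy--Schwarz now give
\[
\|\mathcal R\|_2^2
=\E_\gamma\bigl[(\Phi-\E\Phi)\,\E_\theta[\mathcal R(\theta)H_\theta]\bigr]
\le T\bigl(\E[\mathcal R(\theta)\mathcal R(\theta')(e^t-1-t)]\bigr)^{1/2}
\le T\,\|\mathcal R\|_2\,\|t\|_4.
\]
Thus $\|\mathcal R\|_2\le C/(T\sqrt n)$. Together with \eqref{eq:cov} and $|\nabla\phi|\le1$, this bounds $\|X'\|_2$.

Finally, $X$ and $X'$ are $\sqrt n$-Lipschitz functions of $\xi$ with bounded means. By L\'evy's inequality both are sub-Gaussian with an absolute constant, which gives the last claim.
\end{proof}

\step{Step 1: The uniform error}
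Let $y=U_i^\top x+b_i$. Then
\begin{equation}\label{eq:local}
h_i(z)=g\bigl(x+U_i(z-y+T\one_n)\bigr).
\end{equation}
A vertex $z$ of a simplex containing $y$ satisfies $|z-y|_\infty\le1$. Since $g$ is $1$-Lipschitz, $\|F-g\|\le(T+1)\sqrt n$. Moreover $\|g-f\|\le T\sqrt n$. This proves the error bound.

\step{Step 2: The simplices near a fixed point}
Fix $x_0\in\rr^n$, and put $\kappa=1/(2n^2)$ and $y_i=U_i^\top x_0+b_i$. Call a simplex \emph{$i$-near} if it meets $y_i+[-\kappa,\kappa]^n$. The classes of $y_1,\dots,y_M$ modulo $2\Z^n$ are independent and uniform, and they are independent of $U_1,\dots,U_M$. The list of $i$-near simplices, translated by $-y_i$, depends only on the class of $y_i$.

The simplex $\Sigma$ contains the cube of half-side $1/(2n)$ centered at $((n-j+\frac12)/n)_{j\le n}$. Hence $\Sigma+[-\kappa,\kappa]^n$ lies in a translate of $(1+2n\kappa)\Sigma$. By periodicity, the expected number of $i$-near simplices is
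\[
\frac{\operatorname{vol}(\Sigma+[-\kappa,\kappa]^n)}{\operatorname{vol}\Sigma}\le(1+1/n)^n\le e.
\]
A \emph{configuration} is a choice of one $i$-near simplex for every $i$. By independence, the expected number of configurations is at most $e^M$.

In Steps 3 and 4 we condition on the classes of the $y_i$, and fix a configuration and a unit vector $v$. For the $i$th simplex, with vertices $z_i^l$ and steps $e_i^l$, put
\[
\zeta_i^l=z_i^l-y_i+T\one_n\in[T-2,T+2]^n,\qquad p_i^l=x_0+U_i\zeta_i^l,\qquad \theta_i^l=U_ie_i^l.
\]
The vectors $\zeta_i^l$ and $e_i^l$ are now deterministic, while the $U_i$ remain independent and uniform. Let $\mathsf D$ be the linear part of the average of the $M$ affine pieces in the configuration. By \eqref{eq:deriv} and \eqref{eq:local},
\begin{equation}\label{eq:sum}
Mn\,\mathsf Dv=\sum_{i=1}^M\sum_{l=1}^nY_i^l,\qquad
Y_i^l=n\ip{\theta_i^l}v\bigl(g(p_i^{l-1}+\theta_i^l)-g(p_i^{l-1})\bigr).
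\end{equation}

\step{Step 3: Revealing one edge at a time}
Split $\{1,\dots,n\}$ into $T$ intervals of length at most $2n/T$, and fix one of them, $I=\{l_0+1,\dots,l_1\}$. Order the pairs $(i,l)$ with $l\in I$ lexicographically. The \emph{past} of $(i,l)$ consists of $U_1,\dots,U_{i-1}$ and the restriction of $U_i$ to
\[
V=\spn\{\zeta_i^{l_0},e_i^{l_0+1},\dots,e_i^{l-1}\}.
\]
These pasts form a filtration. The past of $(i,l)$ determines $p_i^{l-1}$ and all earlier summands with upper index in $I$.

Let $\zeta'$ be $\zeta_i^{l_0}$ with the coordinates of $e_i^{l_0+1},\dots,e_i^{l-1}$ set to zero. Then $P_Ve_i^l$ is the projection of $e_i^l$ onto $\zeta'$, so
\[
|P_Ve_i^l|^2\le\frac\nu n,\qquad
\nu=\frac{(T+2)^2}{(T-2)^2(1-2/T)}\le\min\{3,\,1+C/T\}.
\]
Also $\dim V^\perp\ge n(1-2/T)\ge n/\nu$. Given the past, $U_i$ restricts to a uniformly random isometry from $V^\perp$ onto $(U_iV)^\perp$. Therefore $\theta_i^l$ has the conditional law in Lemma~\ref{lem:edge}, with $\theta_0=U_iP_Ve_i^l$ and $E=(U_iV)^\perp$.

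\step{Step 4: A tail bound independent of the output dimension}
We follow a smooth function of the norm along the partial sums, as is usual for vector-valued martingales \cite{pinelis}. Let $\Psi(S)=(T^2n^2+\|S\|^2)^{1/2}$. Let $Y=Y_i^l$, and let $S$ be the sum of the earlier summands with upper index in $I$. Define $X,X'$ as in Lemma~\ref{lem:edge}, with $p=p_i^{l-1}$ and $w=S/\Psi(S)$. Then $\ip wY=XX'$ and $\|Y\|^2\le nX^2$. Concavity of the square root gives
\[
\Psi(S+Y)-\Psi(S)\le\ip wY+\frac{\|Y\|^2}{2Tn}\le XX'+\frac{X^2}{2T}=:Z.
\]

By Lemma~\ref{lem:edge}, conditionally on the past, $\E Z\le1+C/T$ and $\E e^{c_0|Z|}\le2$. Put $\lambda=c_0/T$. The inequality $e^x\le1+x+x^2e^{|x|}$ gives
\[
\E[e^{\lambda Z}\mid\text{past}]\le1+\lambda(1+C/T)+C\lambda^2\le e^{\lambda(1+C_1/T)}.
\]
Let $S_I=\sum_i\sum_{l\in I}Y_i^l$. Iterating from $\Psi(0)=Tn$, we obtain
\[
\E e^{\lambda\|S_I\|}\le\exp\bigl(c_0n+\lambda M|I|(1+C_1/T)\bigr).
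\]
By Markov's inequality, $\|S_I\|>M|I|(1+C_1/T)+Mn/T^2$ has probability at most $\exp(c_0n-c_0Mn/T^3)$. Summing over the $T$ intervals and using \eqref{eq:sum} yields
\begin{equation}\label{eq:tail}
\mathbb P\bigl(\|\mathsf Dv\|>1+(C_1+1)/T\bigr)\le T\exp(c_0n-c_0Mn/T^3).
\end{equation}

\step{Step 5: The union bound}
Let $x_0$ range over a $\kappa$-net of $\{|x|\le\rho\}$ with at most $(6\rho n^2)^n$ points. Let $v$ range over a $1/T$-net of the unit sphere with at most $(3T)^n$ points. For each pair, sum \eqref{eq:tail} over the configurations and remove the conditioning. The probability that some configuration violates the bound is at most
\[
(18T\rho n^2)^n\,e^M\,T\exp(c_0n-c_0Mn/T^3).
\]
This is at most $e^{-n}$ when $n\ge CT^3$ and $M\ge CT^3\log(n\rho)$, with $C$ large.

Outside this event, every configuration at every net point satisfies
\[
\|\mathsf D\|\le\frac{1+(C_1+1)/T}{1-1/T}\le1+\frac CT.
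\]
If $|x-x_0|\le\kappa$, every simplex containing $U_i^\top x+b_i$ is $i$-near. Along any segment in $\{|x|\le\rho\}$, the map $F$ is therefore continuous and piecewise affine, with finitely many pieces, each of slope at most $1+C/T$. \qed

\subsection{Proof of Theorem~\ref{thm:gated}}\label{p:gated}

\step{Step 1: Reduction to a Lipschitz map}
Put $L=\omega(\delta)/\delta$, which is the given constant when $\omega(t)=Lt$. On a maximal $\delta$-separated subset of $K$, the target is $L$-Lipschitz. By Kirszbraun's theorem \cite[Chapter 1]{bl}, this restriction extends to an $L$-Lipschitz map $\tilde G:L^2(D_1)\to L^2(D_2)$. On $K$ we have $\|\tilde G-G^+\|\le L\delta+\omega(\delta)=2\omega(\delta)$.

\step{Step 2: The mixture}
Choose $T=T(\eta)$ so that the Lipschitz bound in Proposition~\ref{prop:avg} is at most $1+\eta$. Put $\sigma=\delta/(6T\sqrt n)$ and $\rho=R/\sigma$. For small $\eps$, the proposition applies with $M\le C_\eta\log n$ to $f(x)=Q\tilde G(\sigma x)/(L\sigma)$. Define
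\[
G(u)=L\sigma F(\Pi u/\sigma).
\]
This is a gated mixture indexed by pairs $(i,z)$. The expert is the constant $L\sigma h_i(z)$, which lies in the range of $Q$. Its gate is $1/M$ times the barycentric coordinate of $U_i^\top\Pi u/\sigma+b_i$ at the vertex $z$. The gates depend only on the $U_i$ and $b_i$, and at most $M(n+1)$ of them are nonzero. Computing them takes $M$ matrix--vector products, roundings, and sorts in dimension $n$.

Discard the pairs whose gate vanishes on $K$. By \eqref{eq:cover}, $\Pi K$ is covered by $2^{Cn}$ balls of radius $\delta$. For one such ball and one $i$, the vertices in use lie in a ball of radius $(6T+1)\sqrt n$. The unit cubes centered at them have disjoint interiors and lie in a ball of radius $(6T+2)\sqrt n$, whose volume is at most $(CT)^n$. Hence $\Lambda\le M2^{Cn}(CT)^n$.

\step{Step 3: Error and stability}
For $u\in K$, the proposition and \eqref{eq:tails} give
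\[
\|G(u)-Q\tilde G(u)\|\le3TL\sigma\sqrt n+L\delta/2=\omega(\delta).
\]
So $\|G-QG^+\|\le3\omega(\delta)=3\eps/4$ on $K$, and $G$ is an $\eps$-approximation.

With probability at least $1-e^{-n}$, the map $G$ is $(1+\eta)L$-Lipschitz on $K$. On this event, let $u,v\in K$ and $t=\|u-v\|$. If $t\le\delta$, then $\|G(u)-G(v)\|\le2Lt\le2\omega(t)$. If $t\ge\delta$, then $\|G(u)-G(v)\|\le\omega(t)+6\omega(\delta)\le7\omega(t)$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{p:lower}

Put $\delta'=\omega^{-1}(3\eps)$. Since $\eps$ is small, $3\eps\one\in K'$ and $K$ contains a function of norm $\delta'$.

\step{Step 1: Active size, part (a)}
We use the pseudo-dimension method of Maiorov and Ratsaby \cite{mr}, through two known bounds.
\begin{itemize}
\item A class of sets with $p$ real parameters, whose membership test uses $t$ arithmetic operations and comparisons, has VC dimension $\mathcal O(pt)$ \cite{gj}.
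\item In a class of $[0,1]$-valued functions of pseudo-dimension $V$ on a probability space, a subset that is $\varrho$-separated in $L^1$ has at most $e(V+1)(2e/\varrho)^V$ elements \cite{haussler}.
\end{itemize}

Constant maps belong to $\cG$. Hence each $v\in K'$ is within $\eps$ of a function $\sum_{j\le P}c_j\psi_j+b$, where $b$ is a ReLU MLP with at most $P$ parameters. There are at most $2^P$ sequences of hidden widths for $b$. For each sequence, these functions form a class of pseudo-dimension $\mathcal O(P^2)$. This follows from the first bound, with $(x,\psi_1(x),\dots,\psi_P(x))$ as the input.

Fix a nonzero $\chi\in C_c^\infty((0,1)^{d_2})$ with $|\chi|\le1$. For an integer $q\ge1$, put $r=q^{d_2}$ and $t=c_1q^{-s_2}$, and consider the functions
\[
t\sum_{i\in\{0,\dots,q-1\}^{d_2}}\pm\chi(qx-i).
\]
Their $H^j$ norms are at most $C_jtq^j$ for integers $j$. By interpolation, they lie in $K'$ if $c_1$ is small. By the Varshamov--Gilbert bound, at least $e^{r/8}$ sign choices differ pairwise in at least $r/4$ places. The corresponding functions are $t\|\chi\|$-separated in $L^2$. Take the largest $q$ with $t\|\chi\|\ge4\eps$, so that $r\asymp m_\eps$.

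Clip their approximants to $[-t,t]$. This increases neither the error nor the pseudo-dimension. The clipped approximants are $t\|\chi\|/2$-separated in $L^2$, and hence $t\|\chi\|^2/8$-separated in $L^1$. After rescaling, the second bound gives $e^{r/8}\le2^Pe^{CP^2}$. Thus $P\ge c\sqrt{m_\eps}$.

\step{Step 2: Continuous realizations, part (b)}
Every expert has rank at most $N=\lfloor\sqrt P\rfloor$. For a unit vector $\psi\in L^2(D_2)$ with $3\eps\psi\in K'$, the map
\[
G^+_\psi(u)=\min\{\omega(\|u\|),3\eps\}\,\psi
\]
belongs to $\cG$.

Suppose that $a(N+1)^{-\alpha}\ge\delta'$. By Lemma~\ref{lem:coord}(i), some $u_0\in K$ of norm $\delta'$ is orthogonal to $\varphi_1,\dots,\varphi_N$. Every expert is constant on the segment $[0,u_0]$. A continuous realization takes finitely many values there, so it is constant there. But $G^+_\one$ changes by $3\eps$ along this segment, a contradiction.

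Suppose next that $a(N+1)^{-\beta}\ge3\eps$. Then we can choose $\psi$ as above orthogonal to $\psi_1,\dots,\psi_N$. For each expert, $\ip{G_\ell(u)}\psi=\ip{b_\ell^{\rm out}}\psi$ does not depend on $u$. So $\ip G\psi$ is constant on the connected set $K$ for any continuous realization $G$. But $\ip{G^+_\psi}\psi$ takes the values $0$ and $3\eps$, again a contradiction.

Hence $N+1\ge c(n_{3\eps}\vee m_\eps)$, which proves (b).

\step{Step 3: Experts and routing cost, part (c)}
Let $r\asymp n_{3\eps}$ be the largest integer with $ar^{-\alpha}\ge2\delta'$. By Lemma~\ref{lem:coord}(i) and a volume comparison, $K$ contains a $\delta'$-separated set $\mathcal X$ of $q=2^r$ points in an $r$-dimensional subspace $E$. For $S\subset\mathcal X$, the map
\[
u\longmapsto\min\{\omega(\operatorname{dist}(u,S)),3\eps\}\,\one
\]
belongs to $\cG$; for $S=\varnothing$ we mean the constant $3\eps\one$. Any $\eps$-approximation $G$ of it satisfies
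\[
\{u\in\mathcal X:\ip{G(u)}\one>3\eps/2\}=\mathcal X\setminus S.
\]
The MoNOs must therefore produce all $2^q$ subsets of $\mathcal X$ in this way. We count how many they can produce.

It suffices to treat descent. Contract each edge to an only child, keeping the center of the parent. This preserves the routing and leaves fewer than $2\Lambda$ nodes, so there are at most $16^\Lambda$ ordered tree shapes. For $u\in E$ and a center $x$,
\[
\|u-x\|^2-\|u\|^2=\|x\|^2-2\ip u{P_Ex}
\]
is linear in $(P_Ex,\|x\|^2)\in\rr^{r+1}$. For a given shape, the routing of $\mathcal X$ is thus determined by the signs of at most $2\Lambda^2q$ linear forms in at most $2\Lambda(r+1)$ variables. Any $j$ linear forms in $p$ variables have at most $(2j+1)^p$ sign vectors, by the usual face count for hyperplane arrangements. By Sauer's lemma, each expert labels $\mathcal X$ in one of at most $(q+1)^V$ ways. Consequently,
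\[
2^q\le16^\Lambda\,(4\Lambda^2q+1)^{2\Lambda(r+1)}\,(q+1)^{V\Lambda}.
\]
Either $\Lambda\ge2^r$, or taking logarithms gives $2^r\le C\Lambda Vr^2$. In both cases $\log(\Lambda V)\ge cr$.

A tree of descent cost at most $D$ has at most $2^D$ leaves, by induction and the inequality $v2^{D-v}\le2^D$. This gives the second claim.

\step{Step 4: Sparsity of the gates, part (d)}
By Lemma~\ref{lem:coord}(i), there are centered balls $B\subset K$ and $B'\subset K'$ of radii $\delta'/2$ and $3\eps/2$, in subspaces of a common dimension $r\ge c(n_{3\eps}\wedge m_\eps)$. Let $S:B\to B'$ be a linear similarity onto $B'$, and let $\pi_B$ be the nearest-point projection onto $B$. The map $S\circ\pi_B$ has modulus $3\eps\min\{t/\delta',1\}\le\omega(t)$, so it belongs to $\cG$.

Let $G$ be a gated $\eps$-approximation of it, and let $\Phi$ be $G\circ S^{-1}$ followed by the orthogonal projection onto $\spn B'$. Then $\Phi$ is continuous on $B'$ and moves each point by at most $\eps$. For $y\in\spn B'$ with $\|y\|\le\eps/2$, the map $x\mapsto x-\Phi(x)+y$ sends $B'$ into itself. Brouwer's theorem gives $x$ with $\Phi(x)=y$. So $\Phi(B')$ contains an $r$-dimensional ball. It also lies in a finite union of convex hulls of at most $k$ points. Therefore $k\ge r+1$. \qed

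\end{document}
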